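# Fréchet Mondrian Forests under Smeary Noise: Restored Curvature and Ensemble Benefits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite-sample guarantees for Fréchet Mondrian forests require the conditional Fréchet function to grow quadratically around its minimizer. On spheres this can fail, and under growth of order $q>2$ the existing theory divides the rate exponent by $q-1$. We show that the loss is much smaller when the regression function moves. Averaging flat objectives with different minimizers creates curvature, and the Euclidean rates hold with the predictor dimension $p$ replaced by $p+2(q-2)$. In low dimensions, the forest therefore converges faster than the sample Fréchet mean of $n$ responses all observed at the target point. The forest rate is minimax optimal on a space covered by our assumptions, and a single tree cannot attain it. The ensemble benefit depends on convexity of the leading term of the Fréchet function: every nonconvex leading form occurs in a smooth spherical model in which no forest improves on the rate of one tree.**

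***Index Terms*—Ensemble learning, Fréchet regression, minimax rate, Mondrian forest, smeariness, variance inequality.**

## I. Introduction

FRÉCHET regression [1] predicts a response in a metric space by minimizing a weighted sum of squared distances. Finite-sample bounds for kernel weights were obtained in [2], and weights generated by random forests were studied in [3]. Qiu, Yao and Yu [4] combined these approaches with Mondrian partitions. For smoothness $s\in(1,2]$ and $p$ predictors, they proved that a large forest has interior risk of order at most $n^{-2s/(p+2s)}$, and gave examples in which one tree is slower. This carries the Euclidean bias reduction of [5], [6] over to metric spaces.

The bounds of [4] assume the *variance inequality*, Assumption (B1) there: the conditional Fréchet function must grow at least quadratically away from its minimizer. More recent bounds for local Fréchet means dispense with entropy conditions, but retain quadratic growth, either directly or through geometric restrictions [7], [8]. The inequality is automatic in Hadamard spaces. On spheres it is not, and the spherical experiment of [4], which places isotropic noise around a moving point, is run without verifying it.

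For a single distribution, the consequences of this failure are known as *smeariness*. If the Fréchet function grows like the $q$th power of the distance, the sample mean has squared error of order $n^{-1/(q-1)}$. This occurs on circles [9] and on spheres of every dimension [10], [11], and it affects nearby nondegenerate distributions at finite sample sizes [12]. Median regression has a similar degeneracy [13]. The asymptotic regression theory of [1], [3] allows a growth exponent $q$ and pays the same price, dividing the rate exponent by $q-1$.

These results do not describe what a flat objective does to an estimator that averages objectives over *different* predictor values. We ask two questions.

(1) *Does a forest inherit the smeariness of the conditional distributions?* It does so only in part. If the derivative of the regression function does not vanish and the leading term of the Fréchet function is suitably convex, the rates of [4] for Lipschitz and higher smoothness hold with $p$ replaced by
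$$p_*=p+2(q-2).$$

(2) *Does the ensemble benefit survive without the variance inequality?* It does if that leading term has a positive-definite Hessian away from the origin. If the leading term is not convex, the benefit can vanish even for a geodesic regression function and an analytic conditional density.

For isotropic quartic noise on a sphere, with $p=1$ and $s=2$, the squared errors compare as follows.

| Procedure | Order | Source |
|---|---|---|
| Local Fréchet regression, existing bound | $n^{-4/15}$ | [1], with growth exponents 4 |
| Best-tuned Mondrian tree | $n^{-2/7}$ | Theorem 1, Proposition 2 |
| Sample Fréchet mean of $n$ responses at the target point | $n^{-1/3}$ | [10], Proposition 2 |
| Mondrian forest | $n^{-4/9}$ | Theorems 2 and 3 |

The proofs use chaining and peeling as in [2], [4], and the distribution of a Mondrian leaf found in [6]. The new ingredient is a variance inequality for the *averaged* objective, whose constant is set by the variation of the regression function across a leaf. We show that the gradient of the averaged objective carries the same small factor, so that the factor cancels from the bias.

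Section II introduces the estimator and the mechanism. Section III gives a bound in general metric spaces, and Section IV establishes the faster forest rate. Section V treats optimality and the role of convexity, and Section VI concludes. The Appendices contain the proofs.

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Positive constants $c,C$ may change between occurrences. They depend only on the parameters $K,r,p,q,\beta,D,\varepsilon$ introduced below, and in statements about a fixed model also on that model. They never depend on $n$, $\lambda$, $M$ or $x$.

## II. Motivation and Method

### A. Fréchet Mondrian forest

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in[0,1]^p\times\Omega$, where $(\Omega,d)$ is a compact metric space. Let $\nu$ be the law of $X$. The target is
$$m(x)=\operatorname*{argmin}_{\omega\in\Omega}F_x(\omega),\qquad F_x(\omega)=\mathbb E\{d^2(Y,\omega)\mid X=x\}.$$

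Draw $M$ independent Mondrian partitions of $[0,1]^p$ with lifetime $\lambda$ [6], independently of the data. Let $L_j$ be the leaf containing $x$ in the $j$th partition, and $N_j$ the number of predictors in it. With $0/0=0$, the estimator of [4] is
$$\hat m_M(x)\in\operatorname*{argmin}_{\omega\in\Omega}\sum_{i=1}^n\alpha_i\,d^2(Y_i,\omega),\qquad \alpha_i=\frac1M\sum_{j=1}^M\frac{\mathbb 1\{X_i\in L_j\}}{N_j}.\tag{1}$$
The minimizer is selected as a measurable function of the weights and responses. If all weights vanish, a fixed point $\omega_0$ is returned. The case $M=1$ is a tree.

More generally, a *local average* is a minimizer as in (1) with arbitrary nonnegative weights depending on $x$, the predictors and independent randomization. Kernel and nearest-neighbor weights are examples. For $0\le\varepsilon<1/2$ and $B_\varepsilon=[\varepsilon,1-\varepsilon]^p$, define
$$\mathrm{Risk}_\varepsilon(\hat m)=\mathbb E\{d^2(\hat m(X),m(X))\mid X\in B_\varepsilon\},\qquad V_\lambda(x)=\mathbb E\frac1{n\,\nu(L_1)}.$$

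### B. How averaging creates curvature

Suppose for illustration that, in a local coordinate, $m(z)=z$ and $F_z(u)=(u-z)^4$ up to a constant. Each objective is flat at its own minimizer, but
$$\frac1{2h}\int_{-h}^h(u-z)^4\,dz=u^4+2h^2u^2+\frac{h^4}5 .$$
The average has curvature of order $h^2$. A wider leaf thus supplies both more observations and a better-conditioned objective. A forest can exploit this more than a tree, because its smaller bias allows wider leaves.

## III. Convergence Analysis

Fix $q\ge3$, $\eta\in[0,1]$ and $K\ge1$, and set
$$\kappa(t)=\eta+t^{q-2}.$$
The case $\eta=0$ is smeary, and small $\eta>0$ describes nearly smeary models. The constants in our upper bounds do not depend on $\eta$.

(C1) $\operatorname{diam}\Omega\le K$, and Talagrand's functional satisfies $\gamma_2(\mathcal B,d)\le K\operatorname{diam}\mathcal B$ for every $\mathcal B\subset\Omega$.

(C2) For all $x,z$, we have $d(m(x),m(z))\le K|x-z|$. For all $x,\omega$, with $t=d(\omega,m(x))$,
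$$K^{-1}\kappa(t)t^2\le F_x(\omega)-F_x(m(x))\le K\kappa(t)t^2 .$$

Assumption (C1) is the entropy condition (B2) of [4] with exponent one, on a bounded space. By the entropy integral, it holds on compact doubling spaces, including spheres. Assumption (C2) replaces the variance inequality, and contradicts it on a sphere when $\eta=0$. No conditional density is required.

**Theorem 1.** *Assume (C1) and (C2). For all $n,M\ge1$, $\lambda\ge1$ and $x\in[0,1]^p$,*
$$\mathbb E\,d^2(\hat m_M(x),m(x))\le C\left\{\frac1{\lambda^2}+\frac{V_\lambda(x)}{\kappa(1/\lambda)^2}\right\}.$$
*Consequently $\mathrm{Risk}_0(\hat m_M)\le C(\lambda^{-2}+\lambda^{p_*}/n)$, which is $O(n^{-2/(p_*+2)})$ for $\lambda\asymp n^{1/(p_*+2)}$.*

For $\eta>0$, the bounds of [4] multiply both bias and variance by the square of the constant in (B1), here of order $\eta^{-2}$. Theorem 1 removes this factor from the bias and replaces it by $(\eta+\lambda^{2-q})^{-2}$ in the variance.

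## IV. Faster Convergence of Forests under Higher-Order Smoothness

We next require that the regression function be differentiable, and that nearby Fréchet functions be approximately translates of one even function. Fix $\beta\in(0,1]$, $s=1+\beta$, $r\in(0,1]$ and $U=\{u\in\mathbb R^D:|u|\le r\}$.

(C3) $X$ has a density $f$ with $K^{-1}\le f\le K$ and $|f(x)-f(z)|\le K|x-z|^\beta$. For each $x$ there are:

- a $K$-bi-Lipschitz map $\psi_x:U\to\Omega$ with $\psi_x(0)=m(x)$, whose image contains the closed ball of radius $r/K$ about $m(x)$;
- a matrix $J_x\in\mathbb R^{D\times p}$ with $\|J_x\|\le K$;
- an even function $P_x\in C^2(\mathbb R^D)$ with $\|\nabla^2P_x(v)\|\le K\kappa(|v|)$.

Write $G_z=F_z\circ\psi_x$. Whenever $|z-x|\le r/K^2$, the function $G_z$ is $C^2$ on $U$, and with $\theta(z)=\psi_x^{-1}(m(z))$,
$$|\theta(z)-J_x(z-x)|\le K|z-x|^s,\tag{2}$$
$$\|\nabla^2G_z(u)-\nabla^2P_x(u-\theta(z))\|\le K\kappa(|u-\theta(z)|)\,(|u|+|z-x|)^\beta .\tag{3}$$

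(C4) $\nabla^2P_x(v)\succeq K^{-1}\kappa(|v|)I$ for all $x,v$.

(C5) $\|J_x\|\ge K^{-1}$ for all $x$.

In a smooth model with $\eta=0$, $P_x$ is the leading Taylor term of $F_x$, and (3) is a remainder bound. Assumption (C5) asks only that $m$ move in some direction. The derivative $J_x$ need not have full rank.

**Theorem 2.** *Assume (C1)–(C4). Let $\delta_x$ be the distance from $x$ to the boundary of the cube, and let $\ell=\|J_x\|/\lambda+\lambda^{-s}$. For all $n,M\ge1$, $\lambda\ge1$ and $x\in[0,1]^p$,*
$$\mathbb E\,d^2(\hat m_M(x),m(x))\le C\left\{\frac1{\lambda^{2s}}+\frac{\ell^2}M+\ell^2e^{-\lambda\delta_x}+\frac{V_\lambda(x)}{\kappa(\ell)^2}\right\}.\tag{4}$$
*If (C5) also holds and $\varepsilon>0$, then*
$$\mathrm{Risk}_\varepsilon(\hat m_M)\le C\left\{\frac1{\lambda^{2s}}+\frac1{\lambda^2M}+\frac{\lambda^p}{n(\eta+\lambda^{2-q})^2}\right\}.\tag{5}$$
*In particular, $\lambda\asymp n^{1/(p_*+2s)}$ and $M\gtrsim\lambda^{2\beta}$ give*
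$$\mathrm{Risk}_\varepsilon(\hat m_M)=O\big(n^{-2s/(p_*+2s)}\big).\tag{6}$$
*For $\varepsilon=0$, (5) holds with the additional term $\lambda^{-3}$. Hence (6) holds on the whole cube if $2s\le3$. If $2s>3$, the choice $M\gtrsim\lambda\asymp n^{1/(p_*+3)}$ gives $O(n^{-3/(p_*+3)})$ there.*

The length $\ell$ measures how far $m$ travels across a leaf. The variance term in (4) decreases as the slope increases.

To illustrate the assumptions, let $\mathbb S^D$ carry the geodesic distance. Fix $o\in\mathbb S^D$, identify its tangent space with $\mathbb R^D$, and let $X$ be uniform. Densities on $\mathbb S^D$ are taken with respect to the uniform probability measure.

**Example 1 (rotated noise).** *Let $\xi\in\mathbb S^D$ be independent of $X$. Suppose that its Fréchet function $F^\xi$ has the unique minimizer $o$, is smooth near $o$, and satisfies*
$$F^\xi(\exp_ov)=F^\xi(o)+P(v)+O(|v|^{q+1}),$$
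*where $P$ is a form of even degree $q\ge4$ that is positive away from zero. Let $Y=R(X)\xi$ for a $C^2$ map $R:[0,1]^p\to SO(D+1)$. Then $m(x)=R(x)o$.*

The smeary distribution of Eltzner and Huckemann [10, Sec. 4], a mixture of a point mass and a uniform hemisphere, is of this type with $P(v)=c|v|^4$.

**Example 2 (smooth isotropic noise).** *Let $q\ge4$ be even and let $m:[0,1]^p\to\mathbb S^D$ be $C^2$. Let $Y$ have a conditional density that is a polynomial in $\langle y,m(x)\rangle$, is at least $1/2$, and gives*
$$F_x(\omega)=\mathrm{const}+a_0\{\eta|\omega-m(x)|^2+|\omega-m(x)|^q\}.$$

For lower bounds we use one further assumption.

(C6) For all $x,z$, the function $G_z$ is $C^2$ on $U$ with $\|\nabla^2G_z\|\le K$. For all $z,\omega,\omega'$,
$$\operatorname{Var}\{d^2(Y,\omega)-d^2(Y,\omega')\mid X=z\}\ge K^{-1}d^2(\omega,\omega').$$

**Proposition 1.** *(i) For every polynomial $Q$ on $\mathbb S^D$ and all sufficiently small $a_0>0$, some polynomial density bounded below by $1/2$ has Fréchet function $\mathrm{const}+a_0Q$. In particular, Example 2 exists, with $a_0$ independent of $x$ and $\eta$.*

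*(ii) Example 1 satisfies (C1)–(C3) with $\eta=0$, $\beta=1$ and $P_x=P$. It satisfies (C4) if $\nabla^2P$ is positive definite away from zero, and (C6) if $\xi$ has a density as in (i).*

*(iii) Example 2 satisfies (C1)–(C4) and (C6) with $\beta=1$, uniformly in $\eta$.*

*In both examples, (C5) holds if the derivative of $m$ never vanishes.*

The next result compares the forest with two benchmarks. Its second part is a finite-sample form of the known smeary rate [9], [10].

**Proposition 2.** *Assume (C1)–(C3) and (C6) with $\eta=0$.*

*(i) Under (C5), $\ \inf_{\lambda>0}\mathrm{Risk}_\varepsilon(\hat m_1)\ge c\,n^{-2/(p_*+2)}$.*

*(ii) Draw $n$ independent responses from the law of $Y$ given $X=x$. Their Fréchet mean, with any fixed probability weights, has mean squared error at least $c\,n^{-1/(q-1)}$.*

By (i), Theorem 1 gives the exact rate of a tree in every such model, and under (C4) the forest is polynomially faster. Comparing (ii) with (6), the forest also beats the Fréchet mean of $n$ responses observed at the target point whenever
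$$p<2\beta(q-2).$$
For quartic noise and $s=2$, this covers $p=1,2,3$. Part (ii) also applies, conditionally on the weights, to a forest when $Y$ is independent of $X$. In these dimensions, the forest estimates a moving regression function faster than a constant one.

## V. Optimality and the Role of Convexity

The rate (6) is sharp in two senses.

**Theorem 3.** *Let $\eta=0$ and $0<\varepsilon<1/2$.*

*(i) In Example 2 with $D=p+1$, let $m$ be a smooth bi-Lipschitz map into the small sphere $\{\omega:\langle\omega,o\rangle=1/\sqrt2\}$. Every local average, and hence every Mondrian forest, satisfies*
$$\mathrm{Risk}_\varepsilon(\hat m)\ge c\,n^{-4/(p_*+4)}.$$

*(ii) There is a compact metric space $\Omega$ with the following property. For all $p\ge1$, $q\ge3$ and $\beta\in(0,1]$, there are $K,r$ such that the class $\mathcal P$ of laws satisfying (C1)–(C5) with $D=1$ obeys*
$$\inf_{\hat m}\ \sup_{\mathcal P}\ \mathrm{Risk}_\varepsilon(\hat m)\ge c\,n^{-2s/(p_*+2s)},$$
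*where the infimum is over all estimators.*

A positive quadratic form is always convex. A positive form of higher degree need not be, as $v_1^4-v_1^2v_2^2+v_2^4$ shows. Averaging translates of such a form can create negative curvature at the target, which pushes the minimizer away.

**Theorem 4.** *Let $P$ be any nonconvex form of even degree $q\ge4$ on $\mathbb R^D$ that is positive away from zero. There is a model as in Example 1, with $p=1$, leading form proportional to $P$, a positive analytic conditional density and a geodesic regression function, that satisfies (C1)–(C3), (C5) and (C6). In this model every local average obeys*
$$\mathrm{Risk}_\varepsilon(\hat m)\ge c\,n^{-2/(p_*+2)}.$$

By Theorem 1, a single tree already attains this rate. Thus (C4) cannot be dropped from Theorem 2, however smooth the model is and however many trees are used.

## VI. Discussion

Averaging losses over Mondrian trees has two effects when the variance inequality fails. Averaging within leaves restores curvature, and averaging across trees cancels the first-order bias. Under (C4) and (C5), a degeneracy of order $q$ then costs $2(q-2)$ additional predictor dimensions.

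The minimax statement in Theorem 3(ii) concerns a space built from three segments. On the sphere we prove optimality only among local averages, and estimators that exploit further structure, such as isotropy of the noise, may be faster. We have not treated convex leading forms whose Hessian is singular at a nonzero point. The optimal lifetime depends on $q$, and its data-driven choice remains open.

## Appendix A: Preliminary Lemmas and Proof of Theorem 1

Fix $x$, and write $h=1/\lambda$, $V=V_\lambda(x)$ and $\rho(z)=d(m(z),m(x))$. We often use that $\kappa$ is increasing and that $\kappa(at)\le a^{q-2}\kappa(t)$ for $a\ge1$.

By [6, Prop. 1], the leaf containing $x$ can be represented as $L=L^\circ\cap[0,1]^p$, where
$$L^\circ=\prod_{k=1}^p[x_k-hE_k^-,\,x_k+hE_k^+]$$
and the $E_k^\pm$ are independent standard exponential variables. Put $W=1+\sum_k(E_k^-+E_k^+)$. Then $|z-x|\le hW$ on $L^\circ$. Since $W-1$ has a gamma distribution, for each $a\ge0$,
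$$\mathbb E\big(W^a\mathbb 1\{W\ge y\}\big)\le C_ae^{-y/2},\qquad y\ge0.\tag{7}$$
By [6, Prop. 2], the expected number of leaves is $(1+\lambda)^p$. Summing over leaves gives
$$\int V_\lambda\,d\nu\le(1+\lambda)^p/n.\tag{8}$$

For a bounded scalar or vector function $\phi$, let $\nu_L(\phi)$ be its $\nu$-average over $L$, and set
$$\bar\phi=\sum_i\alpha_i\phi(X_i),\qquad\tilde\phi=\frac1M\sum_j\nu_{L_j}(\phi),\qquad S=\sum_i\alpha_i,\qquad|\alpha|^2=\sum_i\alpha_i^2.$$

**Lemma 1.** *Forest weights satisfy $\mathbb E|\alpha|^2\le2V$, $\ \mathbb P(S<1/2)\le2V$ and $\mathbb E|\bar\phi-\tilde\phi|^2\le3V\sup|\phi|^2$.*

*Proof.* Given $L_1$, the count $N_1$ is binomial. Hence $\mathbb E(\mathbb 1\{N_1>0\}/N_1)\le2V$ by [14, Lemma 4.1], and $\mathbb P(N_1=0)\le\mathbb Ee^{-n\nu(L_1)}\le V$.

The second claim follows from $\mathbb E(1-S)=\mathbb P(N_1=0)$ and Markov's inequality. By Jensen's inequality, it suffices to prove the other two for $M=1$, where the first is immediate. Given $L_1$ and $N_1\ge1$, the variable $\bar\phi$ is an average of $N_1$ independent terms with mean $\tilde\phi$. If $N_1=0$, then $|\bar\phi-\tilde\phi|\le\sup|\phi|$. This gives the third claim. ∎

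Let $\mathcal G$ be generated by the predictors and the randomization. For any local average, define
$$\hat F(\omega)=\sum_i\alpha_id^2(Y_i,\omega),\qquad\bar F(\omega)=\sum_i\alpha_iF_{X_i}(\omega),$$
$$Z(\omega)=(\hat F-\bar F)(\omega)-(\hat F-\bar F)(m(x)).$$
Each $d^2(y,\cdot)$ is $2K$-Lipschitz. By Hoeffding's inequality, given $\mathcal G$, the increment $Z(\omega)-Z(\omega')$ has sub-Gaussian norm at most $C|\alpha|d(\omega,\omega')$. The generic chaining bound [15, Thm. 8.5.5] then states that the oscillation of $Z$ on a set $\mathcal B$ is at most $C|\alpha|\{\gamma_2(\mathcal B,d)+y\operatorname{diam}\mathcal B\}$ with probability at least $1-2e^{-y^2}$. With (C1), this yields
$$\mathbb E\Big\{\sup_{d(\omega,m(x))\le t}|Z(\omega)|^4\ \Big|\ \mathcal G\Big\}\le C|\alpha|^4t^4,\qquad t>0.\tag{9}$$

**Lemma 2.** *Condition on $\mathcal G$, with $\alpha\ne0$. Suppose that, for some $a>0$ and $A,t_1\ge0$,*
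$$\bar F(\omega)-\bar F(m(x))\ge at^2-At\quad\text{whenever }t=d(\omega,m(x))\ge t_1.$$
*Then $\mathbb E\{d^2(\hat m(x),m(x))\mid\mathcal G\}\le C\{t_1^2+(A^2+|\alpha|^2)/a^2\}$.*

*Proof.* Put $t_0=t_1+2(A+|\alpha|)/a$ and $\hat t=d(\hat m(x),m(x))$. Suppose $2^jt_0<\hat t\le2^{j+1}t_0$ for some $j\ge0$. Since $\hat F(\hat m(x))\le\hat F(m(x))$, we have
$$|Z(\hat m(x))|\ge a\hat t^2/2\ge a4^jt_0^2/2.$$
By (9) and $at_0\ge2|\alpha|$, this event has conditional probability at most $C16^{-j}$. Thus $\mathbb E(\hat t^2\mid\mathcal G)\le t_0^2+Ct_0^2\sum_j4^{j+1}16^{-j}\le Ct_0^2$. ∎

*Proof of Theorem 1.* Let $\Psi(t)=\kappa(t)t^2$ and $t=d(\omega,m(x))$. The triangle inequality gives $\Psi(t)\le2^q\{\Psi(d(\omega,m(z)))+\Psi(\rho(z))\}$. Both sides of (C2), applied at $z$, therefore give
$$F_z(\omega)-F_z(m(x))\ge K^{-1}\Psi(d(\omega,m(z)))-K\Psi(\rho(z))\ge c\Psi(t)-C\Psi(\rho(z)).$$
On $L_j$ we have $\rho\le KhW_j$, where $W_j$ is the copy of $W$ for the $j$th tree. Put $\Xi=M^{-1}\sum_jW_j^q$, so that $\mathbb E\,\Xi^2\le C$. If $S\ge1/2$ and $t\ge h$, then
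$$\bar F(\omega)-\bar F(m(x))\ge c\Psi(t)-C\Psi(h)\Xi\ge c\kappa(h)t^2-C\kappa(h)h\,\Xi\,t.$$
Apply Lemma 2 with $t_1=h$, and bound the squared error by $K^2$ when $S<1/2$. Lemma 1 and $\kappa(h)\le2$ give the pointwise bound. The integrated bound follows from (8) and $\kappa(h)\ge h^{q-2}$. ∎

## Appendix B: Proof of Theorem 2

Drop the subscript $x$ from $\psi$, $J$ and $P$. Note that $h^s\le\ell\le(K+1)h$ and $|\theta(z)|\le K^2|z-x|$.

**Variance inequality for the averaged objective.** Choose $r_0\in(0,r/K]$ with $K(2Kr_0)^\beta\le1/(2K)$. Then choose $r_1\in(0,r_0/(2K)]$ with $2K^2r_1\le(r_0/2)^q/(2K)$. Call $z$ *near* if $|z-x|\le r_1$, and *far* otherwise.

Let $b$ be the indicator of the far points. Set $g(z)=\nabla G_z(0)$ for near $z$, and $g(z)=0$ for far $z$. With $t=d(\omega,m(x))$, set $u(\omega)=\psi^{-1}(\omega)$ if $t\le r_0$, and $u(\omega)=0$ otherwise. We claim that, for all $z$ and $\omega$,
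$$F_z(\omega)-F_z(m(x))\ge g(z)^\top u(\omega)+c\{\kappa(\rho(z))+\kappa(t)\}t^2-Cb(z)t.\tag{10}$$

First let $z$ be near and $t\le r_0$. Write $u=u(\omega)$ and $\theta=\theta(z)$. By (3), (C4) and the choice of $r_0$, Taylor's formula gives
$$G_z(u)-G_z(0)-g(z)^\top u\ge\frac{|u|^2}{2K}\int_0^1(1-\tau)\,\kappa(|\tau u-\theta|)\,d\tau.$$
The inequality $|\tau u-\theta|\ge(|u|+|\theta|)/16$ holds on a subset of $[0,1/2]$ of length at least $1/4$. Indeed, if $|\theta|\ge|u|$, it holds on the whole interval. Otherwise it holds whenever $\tau$ is at distance at least $1/8$ from $|\theta|/|u|$. The integral is therefore at least $c\kappa(|u|+|\theta|)$. Since $|u|\ge t/K$ and $|\theta|\ge\rho(z)/K$, (10) follows.

Next let $z$ be near and $t>r_0$. Then $\rho(z)\le Kr_1\le r_0/2$, and by (C2) the left side of (10) is at least $K^{-1}(r_0/2)^q-2K\rho(z)\ge c$. This suffices because $\Omega$ is bounded. Finally, for far $z$, the left side is at least $-2Kt$, while $\{\kappa(\rho(z))+\kappa(t)\}t^2\le Ct$. This proves (10).

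Summing (10) with the forest weights gives
$$\bar F(\omega)-\bar F(m(x))\ge c\{H+S\kappa(t)\}t^2-At,\tag{11}$$
where $H=\sum_i\alpha_i\kappa(\rho(X_i))$ and $A=K|\bar g|+C\bar b$.

**Bias.** We show that
$$\mathbb EA^2\le CV+C\kappa(\ell)^2\{h^{2s}+\ell^2/M+\ell^2e^{-\lambda\delta_x}\}.\tag{12}$$
Write $W^*$ for any quantity of the form $CW^C$. Let $g_0(z)=\nabla P(-J(z-x))$ for $z\in\mathbb R^p$. Since $P$ is even, $g_0$ is odd about $x$. The Hessian bound on $P$ gives
$$\sup_{L^\circ}|g_0|\le\kappa(\ell)\,\ell\,W^*.\tag{13}$$

Let $z\in L$ be near, and write $\theta=\theta(z)$. By (2), $|\theta|\le K\ell W^2$. The point $\theta$ is an interior minimizer of $G_z$, so $\nabla G_z(\theta)=0$. Hence
$$g(z)-\nabla P(-\theta)=-\int_0^1\{\nabla^2G_z((1-\tau)\theta)-\nabla^2P(-\tau\theta)\}\,\theta\,d\tau.$$
By (3), the norm of this vector is at most $C\kappa(|\theta|)|z-x|^s\le\kappa(\ell)h^sW^*$. The same identity shows that $g$ is bounded by a constant on the cube. By (2) and the Hessian bound on $P$, also $|\nabla P(-\theta)-g_0(z)|\le\kappa(\ell)h^sW^*$.

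If $z\in L$ is far, then $g(z)=0$ and $(hW/r_1)^\beta\ge1$, so (13) gives $|g(z)-g_0(z)|\le\kappa(\ell)h^sW^*$ as well. Thus
$$\sup_L|g-g_0|\le\kappa(\ell)h^sW^*,\qquad\sup_L|g|\le\kappa(\ell)\,\ell\,W^*.\tag{14}$$

Let $\operatorname{av}_L$ denote the Lebesgue average over $L$. The density of $\nu(\cdot\mid L)$ with respect to the uniform law on $L$ differs from one by at most $K^2(hW)^\beta$. By (13) and (14),
$$|\nu_L(g)-\operatorname{av}_Lg_0|\le\kappa(\ell)h^sW^*.$$
The law of $L^\circ$ is invariant under reflection about $x$, so $\mathbb E\operatorname{av}_{L^\circ}g_0=0$. Moreover, $L=L^\circ$ unless $W\ge\lambda\delta_x$. Using (7) and (13), we obtain
$$|\mathbb E\,\nu_L(g)|\le C\kappa(\ell)\{h^s+\ell e^{-\lambda\delta_x/2}\}.$$

Independence of the trees and (14) give $\mathbb E|\tilde g|^2\le|\mathbb E\,\nu_L(g)|^2+C\kappa(\ell)^2\ell^2/M$. Lemma 1 gives $\mathbb E|\bar g-\tilde g|^2\le CV$. Finally, since $\kappa(\ell)\ge h^{s(q-2)}$,
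$$\mathbb E\,\bar b^2\le\mathbb P(hW>r_1)\le Ch^{4q}\le C\kappa(\ell)^2h^{2s}.$$
These bounds prove (12).

**Restored curvature.** Suppose $\|J\|\ge h^\beta$, so that $\ell\le2h\|J\|$. Choose a coordinate vector $e_k$ with $|Je_k|\ge\|J\|/\sqrt p$. For a small constant $a\in(0,1/2]$, consider the event that all the $E_i^\pm$ lie in $[a,2a]$. Its probability is a positive constant.

On this event, the $k$th side of $L$ has length at least $ah$, and $|z-x|\le2a\sqrt p\,h$ on $L$. On each line parallel to $e_k$, we have $|J(z-x)|\ge|Je_k|\,|z_k-z_k^0|$ for some number $z_k^0$. Hence
$$|J(z-x)|\ge\frac{ah\|J\|}{4\sqrt p}$$
on at least half of the volume of $L$.

The remainder in (2) is at most $K(2a\sqrt p)^sh\|J\|$. Because $s>1$, we can fix $a$ so small that this is at most half of the displayed bound and every point of $L$ is near. Then $\rho\ge c_1\ell$ on half of the volume of $L$, for a constant $c_1>0$. With $\phi=\mathbb 1\{\rho\ge c_1\ell\}$, the bounds on $f$ give $\mathbb E\,\nu_L(\phi)\ge4c_2$ for a constant $c_2>0$.

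Define
$$\mathcal E_1=\{\tilde\phi<2c_2\},\qquad\mathcal E_2=\{|\bar\phi-\tilde\phi|>c_2\}\cup\{S<1/2\}.$$
Chebyshev's inequality gives $\mathbb P(\mathcal E_1)\le C/M$, and Lemma 1 gives $\mathbb P(\mathcal E_2)\le CV$. Outside both events, $H\ge c_2\kappa(c_1\ell)\ge c\kappa(\ell)$.

**Conclusion.** Outside $\mathcal E_1\cup\mathcal E_2$, (11) allows Lemma 2 with quadratic coefficient $c\kappa(\ell)$ and $t_1=0$. On $\mathcal E_1\setminus\mathcal E_2$, the term $S\kappa(t)$ allows a coefficient of the same order with $t_1=\ell$. On $\mathcal E_2$, bound the squared error by $K^2$. Together these give
$$\mathbb E\,d^2(\hat m_M(x),m(x))\le C\left\{\frac{\ell^2}M+\frac{\mathbb EA^2+\mathbb E|\alpha|^2}{\kappa(\ell)^2}+V\right\}.$$
Now (12), Lemma 1 and $\kappa(\ell)\le C$ give (4).

If instead $\|J\|<h^\beta$, then $\ell\le2h^s$. Apply Lemma 2 with $t_1=\ell$ on the whole event $\{S\ge1/2\}$. The resulting term $\ell^2$ is at most $4h^{2s}$, so (4) holds again.

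Under (C5), $\ell\asymp h$. Integrate (4) using (8). On $B_\varepsilon$ with $\varepsilon>0$, we have $h^2e^{-\lambda\delta_x}\le Ch^{2s}$. On the whole cube, $\int e^{-\lambda\delta_x}\nu(dx)\le2pKh$. This proves (5) and its version for $\varepsilon=0$. The rates follow by substitution. ∎

## Appendix C: Proof of Proposition 1

**Part (i).** Let $\sigma$ be the uniform law on $\mathbb S^D$. The Funk–Hecke formula [16, Thm. 1.2.9] states that, for continuous $k$ and a spherical harmonic $Q_j$ of degree $j$,
$$\int k(\langle y,\omega\rangle)Q_j(y)\,\sigma(dy)=b_j(k)Q_j(\omega).$$
By Rodrigues' formula, $b_j(k)$ is a positive multiple, depending only on $j$ and $D$, of
$$\int_{-1}^1k(t)\Big(-\frac d{dt}\Big)^j(1-t^2)^{j+(D-2)/2}\,dt.$$
Integration by parts shows that $b_j(t^i)>0$ if $i-j$ is a nonnegative even integer, and $b_j(t^i)=0$ otherwise. Also,
$$\arccos^2t=\frac{\pi^2}4-\pi\arcsin t+\arcsin^2t=\frac{\pi^2}4+\sum_{i\ge1}(-1)^ia_it^i,$$
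with $a_i>0$ and $\sum a_i<\infty$. Hence $b_j:=b_j(\arccos^2)$ is nonzero for every $j\ge1$.

Expand $Q=\sum_jQ_j$ as a finite sum of harmonics. For small $a_0$, the function $1+a_0\sum_{j\ge1}Q_j/b_j$ is the required density. The construction is linear in $Q$ and commutes with rotations, which gives the statement about Example 2.

Such a density, and each of its rotations, satisfies (C6). The Fréchet function is a polynomial, which gives the Hessian bound in the charts used below. For the variance, let $\zeta=d^2(\cdot,\omega)-d^2(\cdot,\omega')$ and $e=(\omega-\omega')/|\omega-\omega'|$. Under $\sigma$, the covariance of $\zeta$ and $\langle\cdot,e\rangle$ is $b_1|\omega-\omega'|$. Thus $\operatorname{Var}_\sigma\zeta\ge b_1^2|\omega-\omega'|^2\ge c\,d^2(\omega,\omega')$. Under a density bounded below by $1/2$, the variance is at least half of this.

**Part (ii).** Assumption (C2) follows from the expansion of $F^\xi$, uniqueness of its minimizer and compactness. Take $\psi_x(u)=R(x)\exp_ou$ with $r$ small. For a rotation $T$ near the identity, put $\vartheta(T)=\exp_o^{-1}(To)$ and
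$$\Gamma(T,v)=F^\xi\big(T^{-1}\exp_o(\vartheta(T)+v)\big)-F^\xi(o).$$
This function is smooth near $(I,0)$ and is $O(|v|^q)$ for each $T$. Its Taylor polynomial of degree $q$ in $v$ is therefore a form, which depends smoothly on $T$ and equals $P$ at $T=I$. Consequently
$$\|\nabla_v^2\Gamma(T,v)-\nabla^2P(v)\|\le C|v|^{q-2}(|v|+\|T-I\|).\tag{15}$$
For $T=R(x)^{-1}R(z)$, we have $\theta(z)=\vartheta(T)$ and $G_z(u)=F^\xi(o)+\Gamma(T,u-\theta(z))$. So (15) gives (3), and Taylor's theorem gives (2) with $J_x$ the derivative of $m$ in the chart. The claims about (C4) and (C5) follow from homogeneity and compactness.

**Part (iii).** Assumption (C2) holds because chordal and geodesic distances are comparable. Take $\psi_x=\exp_{m(x)}$ in orthonormal coordinates; then (2) and the claim about (C5) follow as above. Let $\Gamma(\theta,v)=|\psi_x(\theta+v)-\psi_x(\theta)|^2$. This smooth function vanishes to second order at $v=0$. With $y=|\theta|+|v|$,
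$$\nabla_v^2\Gamma=2I+O(y),\qquad\nabla_v\Gamma=2v+O(|v|y),\qquad\Gamma=|v|^2\{1+O(y)\}.$$
The chain rule applied to $a_0(\eta\Gamma+\Gamma^{q/2})$ gives (3) with $P_x(v)=a_0(\eta|v|^2+|v|^q)$, uniformly in $\eta$. This $P_x$ satisfies (C4). ∎

## Appendix D: Proofs of Proposition 2 and Theorems 3(i) and 4

Throughout this appendix, $\eta=0$ and (C1)–(C3), (C6) hold. Using (C3) when $|z-x|\le r/K^2$ and (C6) otherwise, we have
$$\|\nabla^2G_z(u)\|\le C(|u|+|z-x|)^{q-2}\qquad\text{for all }z\text{ and all }u\in U.\tag{16}$$
Write $\bar G=\bar F\circ\psi_x$.

**Lemma 3.** *There is $c_*>0$ with the following property. Condition on $\mathcal G$, with $\alpha\ne0$. Suppose that $0<t\le r/2$ and that, for some unit vector $w$,*
$$t\sup_{|u|\le2t}\partial_w^2\bar G(u)\le c_*|\alpha|+2\inf_{|u|\le t}|\partial_w\bar G(u)|.\tag{17}$$
*Then $\mathbb E\{d^2(\hat m(x),m(x))\mid\mathcal G\}\ge ct^2$.*

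*Proof.* Consider any fixed $u_1$ with $t/2\le|u_1|\le2t$, and let $Z_1=Z(\psi_x(u_1))$. This is a sum of independent centered terms, bounded by $C\alpha_it$. By (C6), their variances are at least $c\alpha_i^2t^2$. Thus $\mathbb EZ_1^2\ge c|\alpha|^2t^2$ and $\mathbb EZ_1^4\le C|\alpha|^4t^4$.

Hölder's inequality gives $\mathbb E|Z_1|\ge c|\alpha|t$, and the negative part of $Z_1$ has mean $\mathbb E|Z_1|/2$. By the Paley–Zygmund inequality, there is a constant $c_*>0$, not depending on $u_1$, such that
$$\mathbb P(Z_1\le-c_*|\alpha|t)\ge c_*.$$
By (9), we can choose a constant $a\in(0,1/2]$ such that $\sup_{|u|\le at}|Z(\psi_x(u))|\le c_*|\alpha|t/4$ with probability at least $1-c_*/2$.

Let $u_*$ minimize $\bar G$ over $|u|\le at$. Take $u_1=u_*\pm tw$, with the sign that makes the linear Taylor term at $u_*$ nonpositive. By (17),
$$\bar G(u_1)\le\bar G(u_*)+c_*|\alpha|t/2.$$
With probability at least $c_*/2$, both events above occur. Then $\hat F(\psi_x(u_1))<\hat F(\psi_x(u))$ for every $|u|\le at$, and so $d(\hat m(x),m(x))\ge at/K$. ∎

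We use two further observations.

*Vanishing weights.* In Proposition 2(i) and Theorems 3(i) and 4, $m$ is continuous and nonconstant on $B_\varepsilon$. So $d(\omega_0,m(x))\ge c$ on a subset of $B_\varepsilon$ of positive measure, and a pointwise lower bound on that subset suffices. There the error is at least $c$ if all weights vanish. Otherwise we normalize the weights to sum to one, which does not change the set of minimizers.

*Counting.* For fixed $y>0$, let $\mathcal N(y)$ be the event that at most $Cny^p$ predictors lie within distance $2y$ of $x$. For a suitable $C$, Markov's inequality gives $\mathbb P(\mathcal N(y))\ge1/2$. If $\sum_i\alpha_i|X_i-x|^k\le y^k$ for some $k\ge1$, these predictors carry at least half of the weight. The Cauchy–Schwarz inequality then gives
$$|\alpha|\ge c(ny^p)^{-1/2}\quad\text{on }\mathcal N(y).\tag{18}$$

### A. Proof of Proposition 2

For (ii), take every $X_i$ equal to $x$. Then $|\alpha|\ge n^{-1/2}$, and by (16) the left side of (17) is at most $Ct^{q-1}$. Lemma 3 applies with $t=cn^{-1/(2q-2)}$.

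For (i), put $y=n^{-1/(p+2q-2)}$, so that $(ny^p)^{-1/2}=y^{q-1}$. We must show that the risk is at least $cy^2$.

Suppose first that $\lambda\le1/y$, and fix a small constant $a\in(0,1/2-\varepsilon]$. By (2) and (C5), for every $x\in[\varepsilon,1/2]^p$ there is $k$ such that $x'=x+aye_k$ satisfies $d(m(x),m(x'))\ge cy$. The two points share a leaf with probability $e^{-\lambda ay}\ge e^{-a}$, and then receive the same prediction. Hence the pointwise risks at $x,x+aye_1,\dots,x+aye_p$ sum to at least $cy^2$. All these points lie in $B_\varepsilon$, so integration over $x$ proves the claim.

Now suppose that $\lambda>1/y$. Choose a constant $C_1$ with $\mathbb P(W\le C_1)\ge3/4$. The event $\{W\le C_1\}\cap\mathcal N(C_1y)$ has probability at least $1/4$. On it, the leaf lies within distance $C_1y$ of $x$. Unless the leaf is empty, (18) gives $|\alpha|\ge cy^{q-1}$. For $t=ay$ with $a\le1$, (16) bounds the left side of (17) by $Cay^{q-1}$. Lemma 3 therefore applies when $a$ is a small constant. ∎

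### B. Proof of Theorem 3(i)

The vector $w=\sqrt2\,o-m(x)$ is a unit tangent vector at $m(x)$, and
$$\langle w,m(z)\rangle=1-\langle m(x),m(z)\rangle=\tfrac12|m(z)-m(x)|^2.$$
Differentiate $|\omega-m(z)|^q=(2-2\langle\omega,m(z)\rangle)^{q/2}$ in the direction $w$. Since $m$ is bi-Lipschitz,
$$|\partial_w\bar G(0)|=\frac{a_0q}2\sum_i\alpha_i|m(X_i)-m(x)|^q\ge c\varrho^q,\qquad\varrho^q:=\sum_i\alpha_i|X_i-x|^q.$$

Put $y=n^{-1/(p+2q)}$ and $t=ay^2$ for a small constant $a$. By (16) and Jensen's inequality,
$$t\sup_{|u|\le2t}\|\nabla^2\bar G(u)\|\le Ca\max(\varrho,y)^q.$$
If $\varrho\ge y$, then $\inf_{|u|\le t}|\partial_w\bar G(u)|\ge(c-Ca)\varrho^q$, and (17) holds. If $\varrho<y$, then (18) gives $|\alpha|\ge cy^q$ on $\mathcal N(y)$, and (17) holds on that event. By Lemma 3, the risk is at least $cy^4=cn^{-4/(p_*+4)}$. ∎

### C. Proof of Theorem 4

Let $\omega^\perp$ be the projection of $\omega$ onto $o^\perp$, and let
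$$Q(\omega)=P(\omega^\perp)+(1-\langle\omega,o\rangle)^q.$$
This nonnegative polynomial vanishes on the sphere only at $o$, and $Q(\exp_ov)=P(v)+O(|v|^{q+2})$. Let $\xi$ have the density given by Proposition 1(i) for $Q$.

Since $P$ is not convex, there are unit vectors $e,w$ with $w^\top\nabla^2P(e)w<0$. It follows that, for all $u\in\mathbb R^D$ and $\tau\in\mathbb R$,
$$w^\top\nabla^2P(u-\tau e)\,w\le-c|\tau|^{q-2}+C|u|^{q-2}.\tag{19}$$
Indeed, when $|u|$ is at most a small multiple of $|\tau|$, this follows from continuity, evenness and homogeneity. Otherwise both the left side and $|\tau|^{q-2}$ are $O(|u|^{q-2})$.

Let $R(x)$ be the rotation through the angle $ax$ in the plane spanned by $o$ and $e$, for a small constant $a>0$, and set $Y=R(X)\xi$. Then $m(x)=\exp_o(axe)$ is a geodesic, and Proposition 1 gives the listed assumptions. Here $\theta(z)=\tau e$ with $\tau=a(z-x)$.

By (15), the Hessian of $G_z$ at $u$ differs from $a_0\nabla^2P(u-\tau e)$ by at most $C(|u|+|\tau|)^{q-1}$, with $C$ independent of $a$. Since $|\tau|\le a$, we can fix $a$ so small that (19) absorbs this error for all $x,z\in[0,1]$. Summing with the weights gives
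$$\partial_w^2\bar G(u)\le-c\varrho^{q-2}+C|u|^{q-2},\qquad\varrho^{q-2}:=\sum_i\alpha_i|X_i-x|^{q-2}.$$

Put $y=n^{-1/(2q-1)}$ and $t=a'y$ for a small constant $a'$. If $\varrho\ge y$, the left side of (17) is negative. If $\varrho<y$, it is at most $C(a'y)^{q-1}$, while (18) gives $|\alpha|\ge cy^{q-1}$ on $\mathcal N(y)$. In both cases Lemma 3 applies on $\mathcal N(y)$. The risk is therefore at least $cy^2=cn^{-2/(p_*+2)}$. ∎

## Appendix E: Proof of Theorem 3(ii)

**The space.** Let $\Omega=[-1,2]\times\{-,0,+\}$. Within each segment, use the usual distance. Between segments, set
$$d((u,0),(v,\pm))=\sqrt{400\pm|u-v|},\qquad d((u,+),(v,-))=30.$$
Distances between segments lie in $[19,30]$ and are 1-Lipschitz in each coordinate, so the triangle inequality holds. The space is compact and doubling, and hence satisfies (C1).

**The laws.** Let $X$ be uniform, and put $h=an^{-1/(p_*+2s)}$ for a small constant $a\le\min(1/2,1-2\varepsilon)$. Place $N\asymp h^{-p}$ disjoint cubes $x^k+(0,h)^p$ in $B_\varepsilon$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^p$ and $|\varphi|,|\nabla\varphi|\le1$. For $\sigma\in\{-1,1\}^N$, define
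$$\Delta(x)=\frac{h^s}4\sum_k\sigma_k\,\varphi\Big(\frac{x-x^k}h\Big),\qquad\mu(x)=x_1+\Delta(x).$$
The gradient of $\Delta$ is bounded by $h^\beta/4$ and is $Ch^{\beta-1}$-Lipschitz. Hence $3/4\le|\nabla\mu|\le5/4$, and $\nabla\mu$ is $\beta$-Hölder uniformly in $h$ and $\sigma$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and to zero outside $[-2,2]$, with $|\chi'|\le2$. Put
$$T_x(u)=u-x_1-\Delta(x)\,\chi\Big(\frac{u-x_1}h\Big).$$
Then $|T_x'-1|\le h^\beta/2$. Moreover, $T_x(u)=u-\mu(x)$ when $|u-\mu(x)|\le h/2$, and $T_x(u)=u-x_1$ when $|u-x_1|\ge2h$.

Given $X=x$, let $Y$ have the following densities on the segments labeled $-$ and $+$:
$$\pi_-(u)=\frac b{4h}\mathbb 1\{|u-x_1|\le2h\},\qquad\pi_+(u)=\pi_-(u)+\frac{|T_x(u)|^{q-2}T_x'(u)}{100}\,\mathbb 1\{|T_x(u)|\le1\}.$$
The last summand has mass $1/\{50(q-1)\}\le1/100$. Choose $b$ so that the total mass is one. Then $b\ge0.495$, and $b$ does not depend on $x$ or $\sigma$.

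**Verification of the assumptions.** On the segments labeled $\pm$, we have $F_x\ge900b\ge445$. On the segment labeled $0$,
$$F_x(u,0)=400+\int|u-v|\,(\pi_+-\pi_-)(v)\,dv\le401,$$
$$\partial_uF_x(u,0)=\frac{\operatorname{sign}(T_x(u))\,\min(|T_x(u)|,1)^{q-1}}{50(q-1)}.$$
Since $T_x(u)/(u-\mu(x))\in[1/2,3/2]$, it follows that $m(x)=(\mu(x),0)$ and that (C2) holds with $\eta=0$.

Take $r=1/4$, $\psi_x(u)=(\mu(x)+u,0)$, $J_x=\nabla\mu(x)^\top$ and $P_x(v)=|v|^q/\{50q(q-1)\}$. Then (2), (C4) and (C5) hold. To check (3), put $v=u-\theta(z)$, so that $|v|\le1/2$ and
$$G_z''(u)=\tfrac1{50}\,|T_z(\mu(z)+v)|^{q-2}\,T_z'(\mu(z)+v).$$
This equals $P_x''(v)$ if $|v|\le h/2$. Otherwise it differs from $P_x''(v)$ by at most $C|v|^{q-2}h^\beta\le C|v|^{q-2+\beta}$. Thus all the laws belong to $\mathcal P$, for a constant $K$ that does not depend on $h$ or $\sigma$.

**Testing.** Let $\sigma$ and $\sigma'$ differ only in coordinate $k$. The two conditional laws differ only when $x$ is in the $k$th cube, and only on the window $|u-x_1|\le2h$. There both versions of $T_x$ are bounded by $2h$. They differ by at most $h^s/2$, and their derivatives differ by at most $h^\beta$.

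Since $q\ge3$, the two versions of $\pi_+$ therefore differ by at most $Ch^{q-2+\beta}$. Both are at least $b/(4h)$ on the window. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, we find that the divergence between the two samples is at most
$$Cn\,h^p\,h^{2(q-2+\beta)}\,h^2=Cn\,h^{p_*+2s}=Ca^{p_*+2s}.$$
For small $a$, Pinsker's inequality bounds their total variation distance by $1/2$.

We conclude by Assouad's argument [17, Ch. 2]. On the $k$th cube, the two regression functions have integrated squared distance $ch^{2s+p}$. For any estimator, the two losses on this cube sum to at least half of that quantity. Integrating against the minimum of the two sample laws shows that the two risks on this cube sum to at least $ch^{2s+p}/4$. Averaging over $\sigma$ and summing over the $N\asymp h^{-p}$ cubes gives the lower bound $ch^{2s}\asymp n^{-2s/(p_*+2s)}$. ∎
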